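# Graph Bandwidth Determines Which Formations Can Advance Steadily Through a Planar Poisson Obstacle Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative safety filters rely on agents staying in contact with their formation neighbors. This work determines when any controller can maintain that contact. Acceleration-controlled agents move in the plane through a Poisson field of equal discs, at any density below the percolation threshold. They must avoid the discs and each other, keep every link of a fixed connected graph within a range $S$, and advance at a small fixed rate up to a bounded lag. The field is known and the launch shape is free. We find the least $S$, up to constant factors, for every graph. A family of formations can cross with a range independent of its size if and only if its graphs have bounded bandwidth. If a formation of bandwidth $b$ fits in open space with links of bounded length, the least range is of order $\log 2b$. When agents may wait and reverse freely, a lower bound logarithmic in the pathwidth remains. If the range limit is dropped, every formation that fits in open space with bounded links can cross with bounded expected spring energy per link.

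## I. Introduction

Control barrier functions provide a systematic way to add obstacle avoidance to a multi-agent controller [1], [2]. Butler, Leung, and Paré [3] developed a collaborative version for formations, in which an endangered agent asks its neighbors to restrict their inputs; see also [4]. Their safety theorem assumes that these requests remain feasible. They bound the number of collaboration rounds by a node degree in a special tree setting, simulate spring formations of up to eight agents, and suggest that simplifying the network can improve performance.

This raises a question that precedes the design of any protocol: which formation graphs can be kept safe in an obstacle field as the number of agents grows? Neighbors must sense each other and exchange requests, so their links cannot become arbitrarily long. Many controllers preserve links [5], [6], but none can succeed if no safe motion with short links exists.

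We answer this question for the planar Poisson field. The deciding quantity is the *bandwidth* of the graph, the least $b$ such that the agents can be numbered with linked agents at most $b$ apart. Bounded degree is insufficient, even for trees.

The closest work on motion is that of Karaman and Frazzoli [7], who found a speed transition for one vehicle in a random forest. Varshney [8] studies flocks in Poisson forests. Static relatives of our problem arise in wiring faulty processor arrays [9], [10]. There, chains admit bounded wires, a row of fixed pins needs logarithmic wires, and square arrays need wires of length at least of order $\sqrt{\log n}$. Grimmett and Holroyd [11] study embeddings of infinite lattices in percolation. To our knowledge, no earlier result determines the link range needed to move an arbitrary graph through such a field.

Our contributions are as follows. The constructions use a known subcritical field, a freely chosen launch shape, and a sufficiently modest progress requirement that does not depend on the graph.

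1. We determine the least link range for every connected graph, up to constant factors, in terms of layouts of the graph in a strip (Theorems 1 and 3).
2. We prove a folding theorem that relates these layouts to bandwidth (Theorem 4). It follows that bounded range is equivalent to bounded bandwidth, and that the range is $\Theta(\log 2b)$ for formations with bounded nominal link lengths (Theorem 5).
3. We prove a lower bound in terms of pathwidth that requires no dynamics and no progress rate (Theorem 2).
4. We show that the logarithmic cost disappears when the hard range limit is replaced by expected spring energy (Theorem 6).

Our lanes adapt the path-counting method of Lipschitz percolation [12]. The folding proof draws on random multiscale embeddings [13], [14] and the idea of unpredictable paths [15]. The covering tree in Theorem 2 is familiar from the study of polymers among obstacles [16].

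### A. Notation

We write $[n]=\{1,\dots,n\}$ and $p=(p^x,p^y)$. Distances between agents are Euclidean. Distances on $\mathbb Z^2$ use the infinity norm. Logarithms are natural. The positive constants $c,C$ may change between lines. They may depend on the parameters of the field and the vehicles, but never on the graph.

## II. Preliminaries

Throughout, $\mathcal G=([n],\mathcal E)$ is a connected undirected graph with $n\ge2$. Its edges are called links.

**Definition 1.** A **layout** is an injective map $q:[n]\to\mathbb Z^2$. Its **dilation** is $\max_{ij\in\mathcal E}\|q_i-q_j\|_\infty$. Let $R_W$ be the least dilation of a layout in $\mathbb Z\times[W]$, and set
$$
b=R_1,\qquad R=\min_W R_W,\qquad \sigma(\mathcal G)=\min_W\{R_W+\log W\}.
$$

Thus $b$ is the bandwidth, and $R$ measures the link length needed in open space. If the nominal positions $p_i$ are at least one unit apart and the links have length at most $R_0$, rounding down the coordinates of $2p_i$ gives $R\le2R_0+1$.

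We use four published results.

**(P1) Continuum percolation** [17], [18]. Place closed discs of radius $r$ at the points of a planar Poisson process of intensity $\lambda$. There is a threshold $\lambda_c\in(0,\infty)$. If $\lambda<\lambda_c$, the probability that a rectangle of fixed shape has a lengthwise crossing avoiding the discs tends to one as its size grows. If $\lambda>\lambda_c$, all components of the free space are almost surely bounded.

**(P2) Lipschitz percolation** [12], [19]. For each $d$ there is $\epsilon_d>0$ with the following property. Suppose each site of $\mathbb Z^2$ is bad with probability at most $\epsilon_d$, and sets of sites more than $d$ apart are independent. Then almost surely there is $F:\mathbb Z\to\{1,2,\dots\}$ such that no $(a,F(a))$ is bad, $|F(a+1)-F(a)|\le1$, and $F(a)=O(\log|a|)$ as $|a|\to\infty$. The last assertion follows from the exponential tail bound in [12] and the Borel–Cantelli lemma.

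**(P3) Lovász local lemma** [20]. Consider finitely many events determined by independent variables. If each has probability at most $p$ and shares variables with at most $d$ others, and $ep(d+1)\le1$, then some outcome avoids them all.

**(P4) Graph searching** [21], [22]. Searchers are placed on and removed from vertices. An invisible fugitive moves arbitrarily fast along edges but cannot pass an occupied vertex. If $k$ searchers can force capture, then the pathwidth satisfies $\operatorname{pw}(\mathcal G)<k$. The strategy need not be monotone.

## III. Problem Formulation

Let $\Pi$ be a Poisson process of intensity $\lambda>0$ on $\mathbb R^2$. The obstacles are the closed discs of radius $r$ centered at the points of $\Pi$ in the half-plane $\{x\ge0\}$. They may overlap. Agent $i$ obeys $\ddot p_i=u_i$, where $u_i$ is its total input after any safety filtering. Fix $\bar v,\bar u,v>0$ and $B\ge0$.

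**Definition 2.** A **crossing with range $S$** is a family of trajectories on $[0,\infty)$ that start in $\{x<-r\}$ and satisfy:

- **(C1)** No agent meets an obstacle.
- **(C2)** $\|p_i(t)-p_j(t)\|\ge1$ for all $i\ne j$.
- **(C3)** $\|p_i(t)-p_j(t)\|\le S$ for all $ij\in\mathcal E$.
- **(C4)** $\|\dot p_i\|\le\bar v$ and $\|u_i\|\le\bar u$.
- **(C5)** $p_i^x(t)-p_i^x(s)\ge v(t-s)-B$ for all $s\le t$.

Let $S^*(\mathcal G)$ be the infimum of the ranges of all crossings.

Links are virtual, as in [3], and may pass over obstacles. Condition (C2) fixes the unit of length and forces $S\ge1$. Condition (C5) requires progress at rate $v$, while allowing bounded pauses and detours. The trajectories and their starting points may depend on the whole field. Our lower bounds therefore apply to every controller, whatever its sensing and communication.

Our objective is to determine $S^*(\mathcal G)$. By (P1), not even one agent can cross when $\lambda>\lambda_c$.

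## IV. Limits on Safe Formation Motion

### A. Formations That Advance Steadily

Recording when and where the agents pass a vertical line produces a layout of the graph.

**Lemma 1.** Consider a crossing with range $S$, and let $L\ge S+\bar v(S+B)/v$. Suppose agent $i$ first reaches the line $x=a\ge0$ at time $t_i$ and ordinate $y_i$. Every link satisfies
$$
\bar v|t_i-t_j|\le L,\qquad |y_i-y_j|\le L.
$$
If all the $y_i$ lie in an interval of length $Y$, then $R_W\le2L+1$ for some $W\le2Y+2$.

*Proof.* Let $ij\in\mathcal E$ and $t_i\le t_j$. At time $t_i$, agent $j$ is within $S$ of $(a,y_i)$. By (C5), $t_j-t_i\le(S+B)/v$. The speed limit now gives both inequalities.

Set $q_i=(\lfloor2\bar vt_i\rfloor,\lfloor2y_i\rfloor)$. If $q_i=q_j$, then
$$
\|p_i(t_i)-p_j(t_i)\|\le|y_i-y_j|+\bar v|t_i-t_j|<1,
$$
so $i=j$ by (C2). A translate of $q$ is the required layout. ∎

**Theorem 1.** For all $\lambda,r,\bar v,v>0$ and $B\ge0$, there is $c>0$ such that, almost surely, every connected graph satisfies $S^*(\mathcal G)\ge c\,\sigma(\mathcal G)$.

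*Proof.* Since $\lceil S\rceil\le2S$, it suffices to treat each integer $S\ge1$. Let $L$ be the least multiple of $r/2$ allowed in Lemma 1. Then $L\le CS$.

Take a vertical segment of length $L$ in $\{x\ge0\}$, and line its right side with $2L/r$ squares of side $r/2$. Call the segment a *wall* if every square contains a point of $\Pi$. A wall is covered by obstacles. Its probability is $\eta^{2L/r}$, where $\eta=1-e^{-\lambda r^2/4}$. By Lemma 1, linked agents first reach the line of a wall on the same side of that wall. By connectedness, so do all agents.

Put $J=1+\bar v(1+B)/v$, and choose $C_1$ with $2(2J+1)e^{-C_1}<1$. Let
$$
D=L\lceil C_1\eta^{-2L/r}\rceil,
$$
so that $\log D\le CS$. Divide each line $x=mD$, $m\ge1$, into segments of length $L$, starting at ordinate zero. Call $(m,k)$ *wide* if at least one of the intervals
$$
[(k-1)D,kD],\qquad[(k+1)D,(k+2)D]
$$
on that line has no wall among its segments. This has probability at most $2e^{-C_1}$. Different lines are independent.

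There are at most $(2J+1)^{N-1}$ integer sequences $k_1,\dots,k_N$ with a given $k_1$ and $|k_{m+1}-k_m|\le J$. A union bound, followed by a countable union over $k_1$, shows that almost surely no infinite sequence of this kind has every $(m,k_m)$ wide. This event does not involve $\mathcal G$.

In a crossing, let agent $1$ first reach $x=mD$ at an ordinate in $[k_mD,(k_m+1)D)$. It reaches the next line within time $(D+B)/v$. Since $D\ge1$, we have $|k_{m+1}-k_m|\le J$. Hence some $(m,k_m)$ is not wide. At that line, all agents pass between the same two walls, within an interval of length $3D$. Lemma 1 gives
$$
\sigma(\mathcal G)\le2L+1+\log(6D+2)\le CS.\qquad∎
$$

### B. Formations That May Wait and Reverse

Without (C5), parts of a formation can enter different gaps and withdraw again. A topological restriction nevertheless remains.

**Definition 3.** A **passage with range $S$** is a family of continuous trajectories starting in $\{x<-r\}$ and satisfying (C1)–(C3), with $p_1^x(t)\to\infty$ and $|p_1^y(t)|=O(p_1^x(t))$ as $t\to\infty$.

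Every crossing is a passage.

**Theorem 2.** For all $\lambda,r>0$, there is $c>0$ such that, almost surely, every passage of every connected graph has range $S\ge c\log\operatorname{pw}(\mathcal G)$.

*Proof.* Again fix an integer $S\ge1$. Call a point a *post* if the square of half-side $S+1$ centered there lies in $\{x\ge0\}$ and has its boundary covered by obstacles. No agent can enter this square. Consequently, no link, drawn as a straight segment, ever meets the post.

Occupying $O(S)$ small squares suffices to create a post. This has probability at least $e^{-CS}$ and involves a region of diameter $O(S)$. Thus, for some $D\le e^{CS}$, each square of a grid of spacing $D$ in $\{x\ge0\}$ contains an interior post created by its own Poisson points with probability at least $1-\epsilon_0$. These events are independent.

Apply (P2) with the axes exchanged, and join the resulting posts, one from each row, by segments. We obtain a fence $x=\varphi(y)>0$, with $\varphi(y)=O(\log|y|)$. The open segments between consecutive posts, called *doors*, have length at most $3D$. Initially all agents and links lie to the left of the fence. They remain within $nS$ of agent $1$, so at some time $t^*$ they all lie to its right.

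Let $X$ be the plane with the posts of this fence removed. Both sides of the fence are simply connected. The universal cover of $X$ therefore consists of copies of the two sides, called *rooms*, joined along copies of the doors in the pattern of a tree.

The passage is a homotopy of drawings of $\mathcal G$ in $X$. Lift the initial drawing into one room, and then lift the homotopy. Since $\mathcal G$ is connected, the drawing at time $t^*$ lies in one room over the right side. Choose a lifted door $\tilde e$ that separates the initial room from the final room, and let $e$ be its projection.

Let $\mathcal A(t)$ be the set of agents whose lifts lie strictly on the initial side of $\tilde e$. Then $\mathcal A(0)=[n]$ and $\mathcal A(t^*)=\emptyset$. Every link between $\mathcal A(t)$ and its complement meets $e$.

Choose $0=t_0<\dots<t_N=t^*$ so that, during $[t_k,t_{k+1}]$, each agent stays within one unit of its position at $t_k$. Let $\mathcal B_k$ contain the agents within $S+1$ of $e$ at time $t_k$. By (C2),
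$$
|\mathcal B_k|\le C(D+S)S\le e^{CS}.
$$
Every link leaving $\mathcal A(t_k)$ has both endpoints in $\mathcal B_k$. Moreover,
$$
\mathcal A(t_k)\setminus\mathcal B_k\subseteq\mathcal A(t_{k+1}),
$$
because these agents do not meet $e$ during the interval.

Place searchers on $\mathcal B_0$. At step $k$, add searchers on $\mathcal B_{k+1}$ and then remove those outside it. By induction, an uncaught fugitive is confined to $\mathcal A(t_k)\setminus\mathcal B_k$ while $\mathcal B_k$ is occupied. This set is empty for $k=N$. By (P4), $\operatorname{pw}(\mathcal G)\le2e^{CS}$, which proves the claim because $S\ge1$. ∎

## V. Constructing Jointly Safe Trajectories

We now match Theorem 1 at every subcritical density. We construct $W$ separated lanes whose consecutive gaps are $O(\log W)$ along their entire length. It is convenient to avoid the discs at all points of $\Pi$, including those in the left half-plane.

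### A. A Lattice of Safe Moves

Given $\ell>0$ and an integer $\kappa$, call $z\in\mathbb Z^2$ *open* if the annulus
$$
\{p:\ell<\|p-\ell z\|_\infty<2\ell\}
$$
contains a simple closed polygon that surrounds the inner square, avoids the discs, and has at most $\kappa$ vertices, all rational. Otherwise call $z$ *closed*. At each open site, choose the first such polygon in a fixed enumeration, and call its first vertex the *hub*.

**Lemma 2.** Let $\lambda<\lambda_c$. There are $\ell\ge1$, $\kappa$, and $T>0$ such that:

1. Each site is closed with probability at most $\epsilon=(16e)^{-50}$. Sets of sites at distance at least $5$ are independent.
2. If $z,z'$ are open and $1\le\|z-z'\|_\infty\le2$, an agent can move between their hubs, from rest to rest, in time $T$. The move satisfies (C1), (C4), and $\|p-\ell z\|_\infty\le4\ell$.

*Proof.* Four lengthwise rectangle crossings produce a circuit in the annulus. Since the free space is open, the circuit can be taken to be a rational polygon. By (P1), we obtain the probability bound by choosing $\ell>\max\{1,2r\}$ large and then $\kappa$ large. Openness depends only on points within infinity-norm distance $2\ell+r$ of $\ell z$, which gives independence.

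For the second claim, the closed inner squares of $z$ and $z'$ meet, so the regions enclosed by the polygons meet. Neither region contains the other, since each inner square has a point at infinity-norm distance at least $2\ell$ from the other center. Hence the polygons intersect. The hubs are joined along them by at most $2\kappa+2$ segments of length at most $6\ell$. Traverse each segment from rest to rest within the limits (C4), and wait at the end if necessary. ∎

**Assumption 1.** The density and progress requirement satisfy $0<\lambda<\lambda_c$, $0<v\le\ell/T$, and $B\ge9\ell$.

These bounds on $v$ and $B$ depend only on $\lambda,r,\bar v,\bar u$.

### B. Resolving Conflicts Between Lanes

A *heavy walk* of length $s$ is a sequence of distinct sites $z_0,\dots,z_s$ whose steps belong to
$$
\{(\pm1,0),(\pm1,-1),(\pm1,-2),(0,1),(0,9)\},
$$
with at least $s/2$ of $z_0,\dots,z_{s-1}$ closed. Among any $s/2$ sites, at least $s/50$ agree modulo $5$ in both coordinates and are therefore independent. The probability that a heavy walk of length $s$ starts at a given site is thus at most
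$$
8^s2^s\epsilon^{s/50}=e^{-s}. \tag{1}
$$
The same bound holds for walks ending at a given site.

Fix $W$ and a baseline $\beta:\mathbb Z\to\mathbb Z$ with $|\beta(m+1)-\beta(m)|\le1$. Consider triples $(m,k,h)$ with column $m\in\mathbb Z$, lane $k\in[W]$, and integer height $h\ge0$. The site of a triple is $(m,\beta(m)+10k+h)$. Allow the following moves whenever the destination is a valid triple:

- from $(m,k,h)$ to $(m,k,h+1)$, if the current site is closed;
- from $(m,k,h)$ to $(m\pm1,k,h-1)$;
- from $(m,k,h)$ to $(m,k+1,h-1)$.

These moves propagate demands for displacement. An obstacle pushes a lane upward, and that lane then displaces its adjacent portions and the next lane. A triple is *reachable* if a sequence of moves leads to it from height zero. Let $h(m,k)$ be the supremum of the reachable heights at $(m,k)$.

**Lemma 3.** If $(m,k,h)$ is reachable, then a heavy walk of length at least $h$ leads from the site of a height-zero triple to the site of $(m,k,h)$. Every initial segment of this walk is heavy. If all $h(m,k)$ are finite, the lanes
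$$
y_k(m)=\beta(m)+10k+h(m,k)
$$
use only open sites and satisfy
$$
|y_k(m+1)-y_k(m)|\le2,\qquad y_{k+1}(m)\ge y_k(m)+9. \tag{2}
$$

*Proof.* Each move changes the site by one of the eight permitted steps. Suppose a sequence of moves visits a site twice, first in lane $k_1$ and then in lane $k_2\ge k_1$. Delete the moves between these visits. The remaining moves visit the same sites as before, with lane indices reduced by $k_2-k_1$ and heights increased by $10(k_2-k_1)$. They are still valid.

Repeating this deletion gives a sequence with distinct sites, the same final site, and final height at least $h$. Each move changes the height by one, so its length is at least $h$. Heights are nonnegative, so at least half the moves in every initial segment increase the height. Each such move leaves a closed site. This proves the first two claims.

The site at a maximal height is open, since otherwise a further upward move would be possible. The other moves give $h(m\pm1,k)\ge h(m,k)-1$ and $h(m,k+1)\ge h(m,k)-1$. These inequalities imply (2). ∎

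We next steer the baseline around the places where a large displacement could arise.

**Lemma 4.** Almost surely, for every $W$ there is a baseline with $h(m,k)\le C\log2W$ for all $m\in\mathbb Z$ and $k\in[W]$.

*Proof.* Let $H=\lceil2\log W\rceil+H_0$, with $H_0$ a large integer, and put $\Lambda=10W+H$. Call $a\in\mathbb Z^2$ bad if a heavy walk of length $H$ starts within distance $2\Lambda$ of $\Lambda a$. By (1), this has probability at most $(4\Lambda+1)^2e^{-H}$. Increasing $H_0$ makes this arbitrarily small, uniformly in $W$.

Badness depends only on sites within $11\Lambda$ of $\Lambda a$. Its dependence range is therefore bounded by an absolute constant. Take $F$ from (P2), set $\beta(\Lambda a)=\Lambda F(a)$ for $a\in\mathbb Z$, and interpolate linearly. The slopes are $0$ or $\pm1$.

Every site $(m,\beta(m)+10k)$ is within $2\Lambda$ of some $\Lambda(a,F(a))$. No heavy walk of length $H$ starts there. Lemma 3 now gives $h(m,k)<H$. Finally, intersect these almost sure events over $W$. ∎

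### C. The Matching Upper Bound

**Theorem 3.** Under Assumption 1, there is $C$ such that, almost surely, every connected graph satisfies $S^*(\mathcal G)\le C\sigma(\mathcal G)$.

*Proof.* Take a layout $q_i=(m_i,k_i)\in\mathbb Z\times[W]$ of dilation $R_W$, and use the lanes of Lemma 4. At time $sT$, for $s=0,1,\dots$, place agent $i$ at the hub of lane $k_i$ in column $9m_i+s-s_0$. Choose $s_0$ so that all agents start in $\{x<-r\}$. By (2), successive hubs can be joined by the moves of Lemma 2. This gives (C1) and (C4).

At the start of each move, the sites of distinct agents differ by at least $9$ in one coordinate. Each agent stays within $4\ell$ of its scaled site in that coordinate. Their distance is therefore at least $\ell\ge1$, which gives (C2). Also,
$$
p_i^x(t)-p_i^x(t')\ge\frac{\ell}{T}(t-t')-9\ell\qquad(t'\le t),
$$
which gives (C5).

The sites of linked agents differ by at most $9R_W$ horizontally and $19R_W+C\log2W$ vertically. Thus (C3) holds with $S\le C(R_W+\log W)$. Minimize over $W$. ∎

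## VI. Logarithmic Range from Graph Bandwidth

It remains to estimate $\sigma(\mathcal G)$. An open-space layout has short links but may be arbitrarily wide. A bandwidth ordering has width one but may have long links. We combine the two, with a loss independent of $n$. All constants in Lemmas 5–7 and Theorem 4 are absolute.

Fix a layout $q$ of dilation $R$, and a bijection $\pi:[n]\to[n]$ with $|\pi(i)-\pi(j)|\le b$ on links. Recall that $R\le b$. Let $M=2^K$ be the least power of two with $M\ge M_0b^8$, where $M_0$ is a large absolute constant. Thus $K\le C\log2b$. A *window* is a set of at most $M^{3/2}$ agents that are consecutive under $\pi$. Put $\gamma=1/100$.

**Lemma 5.** For $d=1,2$, there is a random function $\phi:\mathbb R^d\to[0,1]$, determined by independent variables $(U_a)_{a\in\mathbb Z^d}$, such that:

1. $\phi$ is $8$-Lipschitz in the infinity norm.
2. $\phi(x)$ is uniform on $[0,1]$ for every $x$.
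3. On $a+[0,1]^d$, it depends only on the $U_{a'}$ with $\|a'-a\|_\infty\le1$.

*Proof.* Let $\chi$ equal one on $[0,1]$, vanish outside $(-1,2)$, and be linear in between. Take the $U_a$ uniform on $[0,1]$, and set
$$
\phi(x)=2\operatorname{dist}\Big(\sum_a U_a\prod_{l=1}^d\chi(x_l-a_l),\ \mathbb Z\Big).
$$
Each partial derivative of the sum has magnitude at most $2$, which gives the first claim. At every $x$, some coefficient equals one, so the sum is uniform modulo one. This gives the second claim. The support of $\chi$ gives the third. ∎

### A. Folding into a Square

**Lemma 6.** There are $w_i\in\{0,\dots,M\}^2$ with $\|w_i-w_j\|_\infty\le2$ on links, such that within any window each value occurs at most $\mu=CR^2$ times.

*Proof.* Apply scalar functions coordinatewise, and set $a_i=\lfloor q_i/R\rfloor$. Each value occurs at most $R^2$ times, and linked values are at distance at most one. For two independent planar functions from Lemma 5, define
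$$
\Psi(a)=a+\gamma M\big(\phi_1(a/M),\phi_2(a/M)\big),\qquad
w(a)=\big\lfloor\operatorname{dist}(\Psi(a),2M\mathbb Z)\big\rfloor.
$$
The map $\Psi$ changes distances by factors between $0.92$ and $1.08$. Hence $w_i=w(a_i)$ satisfies the link bound.

Fix a value $z$. In each coordinate, its preimage under the folding and rounding consists of at most two intervals of length at most one per period. We obtain three facts:

- For every $a$, $\Pr(w(a)=z)\le4/(\gamma M)^2$.
- For every outcome, a square of side $8M$ contains at most an absolute number $C_0$ of lattice points with $w(a)=z$.
- The values $w(a)$ at points pairwise more than $4M$ apart are independent.

For a window and a value $z$, call it a failure if more than $20C_0$ distinct points $a_i$ from the window map to $z$. A greedy selection then gives $20$ such points pairwise more than $4M$ apart. The failure probability is at most
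$$
\big(M^{3/2}\cdot4/(\gamma M)^2\big)^{20}\le CM^{-10}.
$$

Each failure event involves at most $18M^{3/2}$ variables. Each variable affects at most $9R^2M^2\le9M^{9/4}$ agents. Each agent belongs to at most $M^3$ windows, and there are $(M+1)^2$ values of $z$. Thus an event shares variables with at most $CM^9$ others. For large $M_0$, (P3) gives an outcome with no failure. Take $\mu=20C_0R^2$. ∎

### B. Pulling the Square into a Strip

Agents far apart in the ordering may still occupy the same cell. We separate them by a horizontal shift that grows with $\pi(i)$. A linear shift could create large new overlaps, so we perturb it at every scale. Composing the perturbations multiplies the Lipschitz constant by only a small power of $M$, which we offset by starting with a small slope.

**Lemma 7.** There are $\Phi_i\in\mathbb Z\times\{0,\dots,M\}$ with $\|\Phi_i-\Phi_j\|_\infty\le3$ on links, such that each value occurs at most $CR^2K^2$ times.

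*Proof.* Fix the $w_i$ of Lemma 6. Take independent one-dimensional functions $\phi_0,\dots,\phi_{K-1}$ from Lemma 5, and define
$$
f_k(s)=s+\gamma2^k\phi_k(s/2^k),
$$
$$
s_i^K=\frac{\pi(i)}{bM^{1/8}},\qquad
s_i^k=f_k(s_i^{k+1}),\qquad
\Phi_i=w_i+(\lfloor s_i^0\rfloor,0).
$$
Each $f_k$ has Lipschitz constant at most $1.08<2^{1/8}$. Hence $|s_i^0-s_j^0|\le1$ on links, which proves the link bound.

*The load of one cell.* Fix $z=(z^x,z^y)$, and let $N$ count the agents with $\Phi_i=z$. For every outcome,
$$
0\le s_i^0-s_i^k\le\gamma2^k. \tag{3}
$$
Only agents with $s_i^K\in[z^x-2M,z^x+1]$ can contribute. They form a window, since their number is at most
$$
(2M+1)bM^{1/8}+1\le4M^{5/4}\le M^{3/2}.
$$
Let $I$ consist of the agents in this window with $w_i^y=z^y$, and put $x_i=z^x-w_i^x$. Each integer equals $x_i$ for at most $\mu$ agents of $I$. Moreover,
$$
N=\sum_{i\in I}\mathbf 1\{\lfloor s_i^0\rfloor=x_i\}.
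$$

Let $\mathcal F_k$ be generated by $\phi_k,\dots,\phi_{K-1}$, with $\mathcal F_K$ trivial. Put $N_k=\mathbb E[N\mid\mathcal F_k]$, so that $N_0=N$. The law of $\phi_j(s)$ does not depend on $s$. Conditional on $\mathcal F_k$, the displacement $s_i^0-s_i^k$ is therefore a sum of independent uniform variables on $[0,\gamma2^j]$, $j<k$. Consequently,
$$
N_k=\sum_{i\in I}P_k(x_i-s_i^k),
$$
where $P_k(y)$ is the probability that this sum lies in $[y,y+1)$. The density of the summand with $j=k-1$, together with (3), gives
$$
P_k(y)\le\frac{2^{1-k}}{\gamma},\qquad
P_k(y)=0\ \text{ unless }-1<y\le\gamma2^k. \tag{4}
$$
These bounds also hold for $k=0$. Put $A=6\mu/\gamma$. Since $|I|\le\mu(M+1)$, we have $N_K\le A$.

*One scale.* Condition on $\mathcal F_{k+1}$. Write $N_k=\sum_{a\in\mathbb Z}\xi_a$, where $\xi_a$ collects the terms with $s_i^{k+1}\in[a2^k,(a+1)2^k)$. By (4), a nonzero term of $\xi_a$ has $x_i$ in a fixed set of at most $3\cdot2^k$ integers. Hence $0\le\xi_a\le A$.

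By Lemma 5, the $\xi_a$ in each residue class modulo $3$ are conditionally independent. Apply Hölder's inequality to the three classes, and use $e^y\le1+y+y^2$ on $[0,1]$. For $0\le\theta\le1/(3A)$,
$$
\begin{aligned}
\mathbb E[e^{\theta N_k}\mid\mathcal F_{k+1}]
&\le\prod_a\mathbb E[e^{3\theta\xi_a}\mid\mathcal F_{k+1}]^{1/3}\\
&\le\exp\big((\theta+3A\theta^2)N_{k+1}\big).
\end{aligned} \tag{5}
$$

*All scales.* Set $\theta_0=1/(12AK)$ and $\theta_{k+1}=\theta_k+3A\theta_k^2$. Induction gives
$$
\theta_k\le\theta_0+12Ak\theta_0^2\le2\theta_0\qquad(k\le K).
$$
We may therefore iterate (5), obtaining $\mathbb E e^{\theta_0N}\le e^{2\theta_0A}\le2$. Markov's inequality yields
$$
\Pr(N>36AK^2)\le2e^{-3K}\le2M^{-3}.
$$

This event involves the functions $f_k$ only on $[z^x-2M,z^x+M]$. It therefore shares variables with the events of at most $CM^2$ other cells. Only finitely many cells can be occupied. For large $M_0$, (P3) gives an outcome in which every load is at most $36AK^2\le CR^2K^2$. ∎

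**Theorem 4.** Every connected graph satisfies
$$
\tfrac13(R+\log2b)\le\sigma(\mathcal G)\le
C\min\{R\log2b,\ \sqrt b,\ R+\log n\}.
$$

*Proof.* Numbering a layout of width $W$ column by column gives $b\le W(R_W+1)$. Hence $\log2b\le\log W+2R_W$, and so $\log2b\le2\sigma$. Together with $R\le\sigma$, this proves the lower bound.

For the first upper bound, replace each cell in Lemma 7 by a square of side $\lceil CRK\rceil$, and give its agents distinct sites in that square. The resulting layout has dilation $O(RK)$ and width $O(MRK)$. Since $R\le b$, the logarithm of this width is $O(\log2b)$.

For the second, take $W=\lceil\sqrt b\rceil$ and fill successive columns in the order $\pi$. The dilation is at most $W+1$.

For the third, delete the empty rows of a layout of dilation $R$. This leaves at most $n$ rows and does not increase the dilation. ∎

### C. Main Result

**Theorem 5.** Let Assumption 1 hold. There are $c,C>0$ such that the following statements hold almost surely, simultaneously for all connected graphs.

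1. The least link range satisfies $c\,\sigma(\mathcal G)\le S^*(\mathcal G)\le C\sigma(\mathcal G)$.
2. A family of graphs has bounded $S^*$ if and only if it has bounded bandwidth.
3. We have
$$
c\log2b\le S^*(\mathcal G)\le CR\log2b.
$$
In particular, $S^*=\Theta(\log2b)$ for formations whose nominal positions are at least one unit apart and whose nominal link lengths are uniformly bounded.

*Proof.* The first statement combines Theorems 1 and 3. Theorem 4 then gives the third statement and the bound $S^*\le C\sqrt b$. Together these give the second. ∎

## VII. Mass-Spring Formations

### A. Expected Spring Energy

In the virtual spring model of [3], a link with stiffness $k_{ij}$ and rest length $R_{ij}$ stores energy $\frac12k_{ij}(\|p_i-p_j\|-R_{ij})^2$. Theorem 5 forces large extensions in a formation of large bandwidth. We now show that they can be made rare.

**Theorem 6.** Under Assumption 1, every connected graph has trajectories, depending measurably on the field, that start in $\{x<-r\}$ and almost surely satisfy (C1), (C2), (C4), and (C5). For every link $ij$, time $t$, and $s\ge0$,
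$$
\Pr\big(\|p_i(t)-p_j(t)\|>C(R+s)\big)\le6e^{-s}.
$$
The expected energy of the link is therefore at most $Ck_{ij}(R^2+R_{ij}^2)$, independently of $n$, $b$, and $t$.

*Proof.* Take a layout of dilation $R$, any strip containing it, and the baseline $\beta=0$. Lemma 3 and the version of (1) for walks with a given endpoint give
$$
\Pr(h(m,k)\ge s)\le\sum_{h\ge\lceil s\rceil}\ \sum_{j\ge h}e^{-j}\le3e^{-s}.
$$
All heights are almost surely finite, so the construction in Theorem 3 applies. At any time, the length of a link is at most $C(R+\max\{h,h'\})$, where $h,h'$ are the heights at two deterministic column and lane indices. A union bound gives the tail estimate. Integrating it gives the energy bound. ∎

### B. Consequences for Network Design

The following examples use Assumption 1.

*Chains, rings, and triangulated strips.* Chains, rings, and the strips with links $|i-j|\le2$ have $b\le2$. A constant range suffices for any number of agents.

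*Rectangular lattices.* A $w\times m$ lattice with $2\le w\le m$ has $R=1$, and its bandwidth and pathwidth are of order $w$. Its least range is $\Theta(\log w)$, whatever its length. By Theorem 2, allowing unlimited waiting and reversing improves this by at most a constant factor.

*Trees of degree three.* In an $m\times m$ lattice, keep one boundary row and all the columns. This tree has $R=1$ and diameter below $3m$. Every connected graph satisfies
$$
b\ge\frac{n-1}{\operatorname{diam}(\mathcal G)}. \tag{6}
$$
Thus the tree needs range $\Theta(\log n)$, the same order as the full lattice.

*The graph types simulated in [3].* Packing gives $R\ge(\sqrt n-1)/\operatorname{diam}(\mathcal G)$. Complete graphs and complete binary trees therefore have $R\ge c\log n$. Theorems 4 and 5 give $S^*=\Theta(R)$. For these graphs, crowding already determines the required range in open space.

Finally, (6) and Theorem 5 show that a formation able to cross with range $S$ must have
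$$
\operatorname{diam}(\mathcal G)\ge(n-1)e^{-CS}.
$$
At a fixed range, some pairs of agents are therefore a linear number of hops apart in the formation graph. Shortening the routes of safety requests throughout that graph conflicts with keeping it able to cross the field.

## VIII. Conclusion

We have determined, up to constant factors, the link range that any connected formation needs to advance steadily through a subcritical planar Poisson field. Bounded bandwidth is necessary and sufficient for a range independent of formation size. For formations with bounded nominal link lengths, the range is logarithmic in the bandwidth.

The lower bounds hold for every controller. The upper bounds use a known field and a freely chosen launch shape, and we have not shown that a local negotiation protocol attains them. It also remains open whether bounded pathwidth suffices for passage with bounded range when nominal link lengths are bounded.

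## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[2] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robot.*, vol. 33, 2017.

[3] B. A. Butler, C. H. Leung, and P. E. Paré, "Collaborative safety-critical formation control with obstacle avoidance," arXiv:2410.03885, 2024.

[4] B. A. Butler, X. Tan, A. D. Ames, and M. Egerstedt, "Collaborative altruistic safety in coupled multi-agent systems," arXiv:2604.04772, 2026.

[5] M. M. Zavlanos, M. B. Egerstedt, and G. J. Pappas, "Graph-theoretic connectivity control of mobile robot networks," *Proc. IEEE*, vol. 99, 2011.

[6] X. Sun and C. G. Cassandras, "Optimal dynamic formation control of multi-agent systems in environments with obstacles," arXiv:1508.04727, 2015.

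[7] S. Karaman and E. Frazzoli, "High-speed flight in an ergodic forest," arXiv:1202.0253, 2012.

[8] L. R. Varshney, "Limit theorems and optimal policies for flock flight through Poisson forests," arXiv:2610.39378, 2026.

[9] J. W. Greene and A. El Gamal, "Configuration of VLSI arrays in the presence of defects," *J. ACM*, vol. 31, 1984.

[10] T. Leighton and C. E. Leiserson, "Wafer-scale integration of systolic arrays," *IEEE Trans. Comput.*, vol. C-34, 1985.

[11] G. R. Grimmett and A. E. Holroyd, "Lattice embeddings in percolation," *Ann. Probab.*, vol. 40, 2012.

[12] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd, and M. Scheutzow, "Lipschitz percolation," *Electron. Commun. Probab.*, vol. 15, 2010.

[13] U. Feige, "Approximating the bandwidth via volume respecting embeddings," *J. Comput. Syst. Sci.*, vol. 60, 2000.

[14] R. Krauthgamer and J. R. Lee, "The intrinsic dimensionality of graphs," *Combinatorica*, vol. 27, 2007.

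[15] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, vol. 26, 1998.

[16] A. R. Khokhlov and S. K. Nechaev, "Polymer chain in an array of obstacles," *Phys. Lett. A*, vol. 112, 1985.

[17] R. Meester and R. Roy, *Continuum Percolation*. Cambridge University Press, 1996.

[18] D. Ahlberg, V. Tassion, and A. Teixeira, "Sharpness of the phase transition for continuum percolation in $\mathbb R^2$," *Probab. Theory Related Fields*, vol. 172, 2018.

[19] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.

[20] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[21] L. M. Kirousis and C. H. Papadimitriou, "Searching and pebbling," *Theoret. Comput. Sci.*, vol. 47, 1986.

[22] N. G. Kinnersley, "The vertex separation number of a graph equals its path-width," *Inform. Process. Lett.*, vol. 42, 1992.
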